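# A midpoint proof of incentive compatibility in regression learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekel, Fischer, and Procaccia showed that empirical risk minimization with the absolute loss over a convex hypothesis class is group strategyproof when each agent cares about one point. We prove this theorem, in full generality, from a single inequality between real numbers. If no liar is hurt by a joint lie, then the average of the truthful fit and the manipulated fit is optimal for both sets of labels, and tie-breaking forces the two fits to coincide. A variant of the argument covers weights, regularizers, and single-peaked preferences. We also give a short proof of the companion theorem on the manipulability of superlinear losses.

**Keywords:** Mechanism design without payments; Least absolute deviations; Group strategyproofness

## 1. Introduction

A regression algorithm turns labeled points into a function that predicts labels. When the labels come from people who have a stake in the predictions, the algorithm is also a rule for collective choice, and it matters whether the rule rewards honesty.

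### 1.1. Motivation

The basic positive result in this area is due to Dekel, Fischer, and Procaccia [1, Theorem 4.1]. It says that no coalition can manipulate a least absolute deviations fit over a convex class of functions, provided ties are broken suitably. For constant functions this is the familiar truthfulness of the median. The general result remains in use: its weighted form supplies the incentive guarantee for the optimal deterministic mechanism of Huang et al. [3].

The argument for the median takes a sentence, whereas the published proof of the general theorem takes several stages. We show that the general theorem also has a one-sentence explanation, and that the explanation translates directly into a proof.

### 1.2. Setting and goals

Each agent has a public point and a private label, and wants the prediction at his point to be close to his label. The learner applies *empirical risk minimization* (ERM) to the reported labels and makes no payments. Our goal is to establish the incentive properties of ERM from first principles, with no assumptions beyond those of [1].

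### 1.3. Results

Our main contribution is the proof of Theorem 4.1. Let $f$ be the fit before a joint lie, $g$ the fit after it, and $h$ their average. For a liar who is not hurt, the step from $f$ to $h$ heads straight for his true label, and so saves at least as much as the equally long step from $g$ to $h$ can cost on his false label. Honest agents satisfy the same inequality. Summing over the agents shows that $h$ is optimal both before and after the lie, which is compatible with the tie-breaking rule only if $f=g$.

Two supplements follow, neither of which is needed for the main proof. The first extends the argument to the mechanisms of Chen et al. [2]. The second reproves the negative result that accompanies the theorem in [1], namely that ERM is manipulable under strictly convex superlinear losses.

### 1.4. Related work

The closest argument is the original one [1, Proposition 4.2]. We take from it the idea of testing optimality on a convex combination of the two fits, first for the risk and then for the tie-breaking function. That proof sorts the liars into four cases and replaces their reports by fitted values, which requires that this replacement leave the output unchanged. It then computes a step size for each liar, takes the smallest, and derives an identity among four empirical risks. Finally, it uses the identity to carry optimality from one training set to the other and back. Our proof leaves the reports alone, always uses the midpoint, treats honest and dishonest agents alike, and obtains both optimality statements from one summation.

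Chen et al. [2, Theorem 1] add weights and a convex regularizer, with a proof that they describe as mirroring that of [1]. Huang et al. [3] invoke the result by citation. We are not aware of a shorter proof in the literature.

The negative result is proved in [1] through three lemmas, including one on the continuity of ERM, and the intermediate value theorem. Hossain and Shah [4] treat linear regression with $\ell_p$ losses, $p>1$, by continuity and strict monotonicity. Our proof exhibits a profitable report directly.

Several ingredients are standard. Averaging two minimizers is the textbook way to prove uniqueness under strict convexity. Adding the optimality conditions of two problems is a common device, used for instance in [4, Lemma 3]. The conclusion of Proposition 4.2 is a strict form of the *preference reversal* property of Eliaz [5], which Berga and Moreno [6] showed to imply group strategyproofness for strict preferences. Moving two points toward each other by equal steps, as in Section 4.2, is familiar from exchange arguments in discrete convex analysis [7]. Section 4.3 uses partial minimization of a convex function [8].

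### 1.5. Structure of the paper

Section 2 defines the incentive properties and Section 3 the learning problem. Section 4 contains the proofs, with the main one in Section 4.1. Section 5 concludes.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ be a set of agents. A *mechanism* $M$ maps each profile of reports $y\in\mathbb R^n$ to an outcome. An agent's preferences over outcomes depend on his true label.

Consider a coalition $C\subseteq N$ and profiles $y,z$ that agree outside $C$, where $y_i$ is the true label of each $i\in C$. The reports outside $C$ are arbitrary. We call $M$ *group strategyproof* if, in every such situation in which all members of $C$ weakly prefer $M(z)$ to $M(y)$, all of them are indifferent. It is *strategyproof* if this holds whenever $|C|=1$.

## 3. The model

Let $\mathcal F$ be a nonempty convex set of real-valued functions on a set $\mathcal X$. Agent $i$ has a public point $\mathbf x_i\in\mathcal X$, and the points need not be distinct. For $f\in\mathcal F$ we abbreviate $f(\mathbf x_i)$ by $f_i$. Given a loss function $\ell$, an agent with true label $y_i$ has cost $\ell(f_i,y_i)$. In the terminology of [1], his distribution is *degenerate* at $\mathbf x_i$.

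Up to a factor $1/n$, the *empirical risk* of $f$ on a profile $y$ is
$$L(f,y)=\sum_{i\in N}\ell(f_i,y_i).$$
Fix a strictly convex function $\Omega:\mathcal F\to\mathbb R$. Then $\mathrm{ERM}(y)$ is the hypothesis with the smallest value of $\Omega$ among the minimizers of $L(\cdot,y)$ over $\mathcal F$. The minimum norm rule of [1] is the case $\Omega(f)=\|f\|^2=\int f^2$, and that paper likewise allows any strictly convex substitute. As in [1], we take the mechanism to be well defined, so that these minima are attained.

## 4. Degenerate distributions

We begin with the absolute loss, then enlarge the class of mechanisms, and finally turn to losses that grow faster.

### 4.1. The absolute loss

In this subsection, $\ell(a,b)=|a-b|$.

**Theorem 4.1** (Dekel, Fischer, and Procaccia [1, Theorem 4.1])**.** *For every convex class $\mathcal F$ and all points $\mathbf x_1,\dots,\mathbf x_n$, ERM with the absolute loss is group strategyproof.*

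We derive the theorem from a sharper statement: the output can change only if some agent's reports rank the two outputs in opposite ways.

**Proposition 4.2.** *Let $f=\mathrm{ERM}(y)$ and $g=\mathrm{ERM}(z)$. If $f\ne g$, then some $i\in N$ satisfies*
$$|f_i-y_i|<|g_i-y_i|\qquad\text{and}\qquad |g_i-z_i|<|f_i-z_i|. \tag{1}$$

**Proof.** Suppose that no agent satisfies (1), and let $h=(f+g)/2\in\mathcal F$. We claim that for every $i$,
$$|h_i-y_i|+|h_i-z_i|\le |f_i-y_i|+|g_i-z_i|. \tag{2}$$
By the symmetry between $(f,y)$ and $(g,z)$, we may assume that the first inequality in (1) fails. Then $y_i$ is at least as close to $g_i$ as to $f_i$, so the midpoint $h_i$ lies weakly between $f_i$ and $y_i$. With $d=|f_i-h_i|=|g_i-h_i|$, this fact and the triangle inequality give
$$|h_i-y_i|=|f_i-y_i|-d\qquad\text{and}\qquad |h_i-z_i|\le|g_i-z_i|+d,$$
which add up to (2).

Summing (2) over $i$ yields
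$$L(h,y)+L(h,z)\le L(f,y)+L(g,z).$$
Since $f$ minimizes $L(\cdot,y)$ and $g$ minimizes $L(\cdot,z)$, the hypothesis $h$ minimizes both. The tie-breaking rule now gives $\Omega(f)\le\Omega(h)$ and $\Omega(g)\le\Omega(h)$. As $f\ne g$, this contradicts the strict convexity of $\Omega$. □

**Proof of Theorem 4.1.** Let a coalition $C$ change the profile from $y$, in which its members are truthful, to $z$. If the output is unchanged, every member is indifferent. Otherwise some agent $i$ satisfies (1). The two inequalities there force $y_i\ne z_i$, so $i\in C$, and the first says that he is strictly worse off. □

This completes the proof of the main theorem. It also shows that every lie that changes the output strictly hurts one of the liars, which is the content of [1, Proposition 4.2].

### 4.2. Weights, regularizers, and single-peaked preferences

Following Chen et al. [2], fix weights $w_i\ge0$ and a convex function $\psi:\mathcal F\to\mathbb R$. *Generalized ERM* is defined like ERM, with the objective
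$$L(f,y)=\sum_{i\in N}w_i|f_i-y_i|+\psi(f).$$
The proof above applies to it: multiply (2) by $w_i$ before summing, and add $2\psi(h)\le\psi(f)+\psi(g)$.

Chen et al. also let agents weigh errors in the two directions differently. Call the preferences of agent $i$ *single-peaked* if they depend only on the prediction at $\mathbf x_i$, and he strictly prefers $f$ to $g$ whenever $y_i\le f_i<g_i$ or $y_i\ge f_i>g_i$.

**Theorem 4.3** (cf. [2, Theorem 1])**.** *Generalized ERM is group strategyproof for all single-peaked preferences.*

It suffices to move $f$ and $g$ toward each other as before, but to stop short of the midpoint.

**Proposition 4.4.** *Let $f$ and $g$ be the outputs of generalized ERM on $y$ and $z$. If $f\ne g$, then some $i\in N$ satisfies*
$$y_i\le f_i<g_i\le z_i\qquad\text{or}\qquad y_i\ge f_i>g_i\ge z_i. \tag{3}$$

**Proof.** Suppose that no agent satisfies (3). For $t\in(0,1)$, let $f'=f+t(g-f)$ and $g'=g-t(g-f)$, both of which lie in $\mathcal F$. For each $i$ and all sufficiently small $t$,
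$$|f'_i-y_i|+|g'_i-z_i|\le|f_i-y_i|+|g_i-z_i|. \tag{4}$$
This is trivial if $f_i=g_i$. If $f_i<g_i$, then $y_i>f_i$ or $z_i<g_i$. Hence one of the two distances falls by exactly $t(g_i-f_i)$, while the other rises by at most this amount. The case $f_i>g_i$ is symmetric.

Choose $t$ so that (4) holds for all $i$. Taking the weighted sum and adding $\psi(f')+\psi(g')\le\psi(f)+\psi(g)$, we obtain
$$L(f',y)+L(g',z)\le L(f,y)+L(g,z).$$
Thus $f'$ minimizes $L(\cdot,y)$ and $g'$ minimizes $L(\cdot,z)$. Tie-breaking gives $\Omega(f)+\Omega(g)\le\Omega(f')+\Omega(g')$, contradicting strict convexity. □

**Proof of Theorem 4.3.** If a coalition changes the output by moving from $y$ to $z$, some agent $i$ satisfies (3). He has $y_i\ne z_i$, so he belongs to the coalition, and he strictly prefers $f$ to $g$. □

### 4.3. Superlinear losses

We return to the objective of Section 3, now with $\ell(a,b)=\mu(|a-b|)$. Here $\mu:\mathbb R_+\to\mathbb R$ is increasing and strictly convex, and its subderivatives are unbounded above. Consequently $\varphi(r)=\mu(|r|)$ is strictly convex on $\mathbb R$, and $\varphi(r)/|r|\to\infty$ as $|r|\to\infty$.

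Since $\mathcal F$ is convex, each set $I_i=\{f_i:f\in\mathcal F\}$ is an interval. As in [1], $\mathcal F$ is *full* on the agents' points if every vector in $I_1\times\dots\times I_n$ equals $(f_1,\dots,f_n)$ for some $f\in\mathcal F$.

**Theorem 4.5** (Dekel, Fischer, and Procaccia [1, Theorem 4.4])**.** *Let $\ell$ be as above, and let $\mathcal F$ be convex and not full on $\mathbf x_1,\dots,\mathbf x_n$. Then there are true labels for which some agent strictly gains by lying to ERM while the others are truthful.*

The reason is that a single agent can dictate his own prediction.

**Proposition 4.6.** *Fix an agent $i$, the reports $y_j$ for $j\neq i$, and an interior point $t$ of $I_i$. Then agent $i$ has a report $z_i$ under which every empirical risk minimizer $g$ satisfies $g_i=t$.*

**Proof.** For $u\in I_i$, let
$$V(u)=\inf\Big\{\sum_{j\ne i}\varphi(f_j-y_j)\ :\ f\in\mathcal F,\ f_i=u\Big\}.$$
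The function $V$ is finite because $\varphi\ge\mu(0)$. It is convex because $\mathcal F$ is convex, the sum is convex in $f$, and $f_i$ is linear in $f$. It therefore has a supporting line at the interior point $t$: for some $s\in\mathbb R$, we have $V(u)\ge V(t)+s(u-t)$ on $I_i$.

The function $\varphi(r)+sr$ is strictly convex and tends to infinity with $|r|$, so it has a unique minimizer $r_0$. Set $z_i=t-r_0$. For every $u\in I_i$ other than $t$,
$$V(u)+\varphi(u-z_i)\ \ge\ V(t)+s(u-t)+\varphi(r_0+u-t)\ >\ V(t)+\varphi(r_0).$$
Under the report $z_i$, the left-hand side is the infimum of the empirical risk over hypotheses that predict $u$ at $\mathbf x_i$. The right-hand side is the infimum over those that predict $t$. Hence no minimizer predicts $u$. □

**Proof of Theorem 4.5.** Choose true labels $y\in I_1\times\dots\times I_n$ that no hypothesis fits exactly, and let $f=\mathrm{ERM}(y)$. Then $f_i\ne y_i$ for some $i$. Both numbers lie in $I_i$, so $t=(f_i+y_i)/2$ is an interior point. By Proposition 4.6, agent $i$ can obtain the prediction $t$. This halves its distance from his label and strictly lowers his cost. □

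## 5. Discussion

The proof of Theorem 4.1 gives each assumption one job. Convexity of the class makes the midpoint feasible. The constant slope of the absolute loss ensures that a step toward one label pays for an equal step away from another. Strict convexity of the tie-breaking function prevents two distinct outputs from both being chosen over their midpoint. No topology on $\mathcal F$ is involved, and the proof only needs $\mathcal F$ to be closed under midpoints.

We have not revisited the results of [1] for agents who control several points. Such an agent can accept a loss at one point in return for a gain at another, so (2) may fail at some of his points even when he profits overall. Indeed, ERM is then manipulable [1, Example 5.1].
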